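# On the Number of Removable Multipliers in the Generalized Linear Complementarity Problem over a Random Polyhedral Cone

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many multipliers can be removed from the generalized linear complementarity problem over a polyhedral cone (GLCP) if its dual constraint may be rewritten as any linear system with $f$ inequalities. Let the dual cone be the cone over $s\ge 2d$ independent standard Gaussian points in $\mathbb R^d$. The following holds with probability tending to one as $d\to\infty$. If $s=O(d)$ and $f$ exceeds a fixed power of $s$, the number of multipliers removable beyond Gaussian elimination has exact order $\min\{\ln f,d\}$. For every $s\ge 2d$, this number is $O(s\ln s\sqrt{\ln f/d})$. In particular, if $s=\lceil d^\gamma\rceil$ with fixed $\gamma>1$, every such system of polynomial size needs $(1-o(1))s$ auxiliary variables.

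**Keywords** GLCP · Reformulation · Multiplier elimination · Extended formulation

## 1 Introduction

The dual constraint of a complementarity problem over a polyhedral cone is usually written with one multiplier for each constraint defining the cone. Multipliers are inconvenient in error bounds, because a residual should be computable from the unknown alone. Sun, Wang and Qi [1] treated the generalized linear complementarity problem (GLCP) when the constraints are linearly independent, so that the multipliers are unique. Sun and Wang [2, Lemma 3.2] proposed to remove all multipliers under a weaker rank condition, without adding inequalities. That elimination is not valid in general (Example 3.1), but it raises a natural question:

*How many multipliers can be removed if $f$ inequalities and an arbitrary choice of new auxiliary variables are allowed?*

Fourier–Motzkin elimination removes $j$ variables from $s$ inequalities and leaves at most $\sum_{i\le j+1}\binom si$ inequalities; see [3] for a recent account. This guarantee is polynomial in $s$ only for bounded $j$.

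The closest lower bound known to us is that of Conforti, Di Summa and Faenza [4]. By counting facets, they showed that polynomial-size formulations of certain $d$-dimensional polytopes need $\Omega(d)$ auxiliary variables. For a polytope with $s$ vertices and $f\ge s$, such counting cannot certify more than $d$ variables. The bounds in [5–7] concern the number of inequalities, and impose no restriction when $f\ge s$.

We study the question when the dual cone is the cone over $s\ge2d$ Gaussian points in $\mathbb R^d$. All results hold with high probability. For $s=O(d)$ and $f$ above a fixed power of $s$, we determine the answer up to a constant factor. At polynomial size, order $\ln d$ multipliers can be removed beyond Gaussian elimination. This exceeds the Fourier–Motzkin guarantee, and no linear reformulation does better. For $s=\lceil d^\gamma\rceil$ with fixed $\gamma>1$, all but a vanishing fraction of the multipliers must stay, even if $\exp(d^{1-\varepsilon})$ inequalities are allowed for a fixed $\varepsilon>0$.

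## 2 Preliminaries

Let $F(x)=Mx+p$ and $G(x)=Nx+q$ be affine mappings with values in $\mathbb R^m$. The GLCP asks for $x$ with
$$F(x)\in\mathcal K,\qquad G(x)\in\mathcal K^\circ,\qquad F(x)^\top G(x)=0,$$
where $A\in\mathbb R^{s\times m}$, $B\in\mathbb R^{t\times m}$ and
$$\mathcal K=\{v\mid Av\ge0,\ Bv=0\},\qquad \mathcal K^\circ=\{A^\top\lambda_1+B^\top\lambda_2\mid\lambda_1\ge0\}.$$

**Definition 2.1** Let $k\ge0$ and $f\ge1$ be integers. A *$(k,f)$-description* of $\mathcal K^\circ$ is a representation
$$\mathcal K^\circ=\{u\mid Uu+\bar Uz\ge0,\ Vu+\bar Vz=0\text{ for some }z\in\mathbb R^k\}\tag{1}$$
with $f$ inequalities and any number of equations.

Substituting $u=G(x)$ in (1) reformulates the GLCP with $k$ multipliers. System (8) of [2] aims at $k=0$ and $f=s$.

Suppose that $B$ is absent and $\operatorname{rank}A=m$. Solving $A^\top\lambda_1=u$ by Gaussian elimination gives an $(s-m,s)$-description. For $f\ge s$, the number of further multipliers that can be removed is
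$$J(f)=s-m-\min\{k\mid\mathcal K^\circ\text{ has a }(k,f)\text{-description}\}.$$

**Assumption 2.1** The matrix $B$ is absent, $m=d+1$, $s\ge2d$, and $A=(e,A_0)$. Here $e$ is the vector of ones, and $A_0\in\mathbb R^{s\times d}$ has independent standard normal entries.

Under this assumption, $\operatorname{rank}A=m$ almost surely, and $\mathcal K^\circ$ is generated by the vectors $(1,a_i)$, where $a_i^\top$ are the rows of $A_0$. Example 3.2 rewrites these cones so that the rank condition of [2] holds.

We close this section with notation. *With high probability* means with probability tending to one as $d\to\infty$, uniformly in $s$. We always take $d$ large. The letters $c,C$ denote positive absolute constants, which may change between occurrences. The Euclidean, $\ell_1$ and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$, and $\preceq$ is the semidefinite order. We put $a^\pm=\max\{\pm a,0\}$. A standard normal vector $\xi\in\mathbb R^j$ satisfies
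$$\mathbb P(\|\xi\|>\sqrt j+\tau)\le\exp(-\tau^2/2),\qquad\tau\ge0.\tag{2}$$

## 3 Main Result

We begin with a version of Yannakakis' factorization theorem [8] that keeps track of the number of variables.

**Lemma 3.1** *Suppose that $B$ is absent, $\operatorname{rank}A=m$, and $A\hat v>0$ for some $\hat v$. Then $\mathcal K^\circ$ has a $(k,f)$-description if and only if there is a nonnegative $Y\in\mathbb R^{s\times f}$ with*
$$A\mathcal K\subseteq Y\mathbb R^f_+,\qquad\operatorname{rank}Y\le m+k.\tag{3}$$

*Proof* Assume (1). Every row of $A$ lies in $\mathcal K^\circ$, so there is $Z\in\mathbb R^{s\times k}$ with
$$Y:=AU^\top+Z\bar U^\top\ge0,\qquad AV^\top+Z\bar V^\top=0.$$
Clearly $\operatorname{rank}Y\le m+k$. For $v\in\mathcal K$, the function $v^\top u$ is nonnegative on the solutions $(u,z)$ of the system in (1). Farkas' lemma gives $\pi\ge0$ and $\pi'$ with $v=U^\top\pi+V^\top\pi'$ and $0=\bar U^\top\pi+\bar V^\top\pi'$. Hence $Av=Y\pi$.

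Conversely, assume (3). Since $\mathcal K$ has interior points, the range of $Y$ contains that of $A$. Choose $Z$, with at most $k$ columns, so that the columns of $(A,Z)$ form a basis of the range of $Y$. Write $Y=AU^\top+Z\bar U^\top$.

If $u=A^\top\lambda$ with $\lambda\ge0$, then $z=Z^\top\lambda$ gives $Uu+\bar Uz=Y^\top\lambda\ge0$. Now let $Uu+\bar Uz\ge0$ and $v\in\mathcal K$. Write $Av=Y\pi$ with $\pi\ge0$. Linear independence gives $v=U^\top\pi$ and $\bar U^\top\pi=0$, so $v^\top u\ge0$. Thus $u\in\mathcal K^\circ$. □

To bound the rank of $Y$ from below, we attach a doubly stochastic matrix to it. Call $\Gamma\in\mathbb R^{s\times s}$ *admissible* if
$$\Gamma=\sum_lw_ly_ly_l^\top,\qquad\sum_lw_ly_l=e,\tag{4}$$
for finitely many probability vectors $y_l$ and weights $w_l>0$. Then $\sum_lw_l=s$. Also $\Gamma$ is nonnegative and $\Gamma e=e$, so $0\preceq\Gamma\preceq I$.

The next proof applies an entropy estimate to the factors of a nonnegative factorization, an idea used for lower bounds on size in [9].

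**Lemma 3.2** *Let $B$ be absent and $A=(e,A_0)$, where the rows of $A_0\in\mathbb R^{s\times d}$ have norm at most $2\sqrt d$. If a nonnegative $Y$ satisfies (3), then there is an admissible $\Gamma$ with $\operatorname{rank}\Gamma\le m+k$ and*
$$\operatorname{tr}\big(A_0^\top(I+\lambda\Gamma)^{-1}A_0\big)\le\frac{64\,ds\ln(24s)\ln(2f)}{\lambda},\qquad\forall\lambda>0.$$

*Proof* Delete the zero columns of $Y$ and scale the others to probability vectors $y_l$. Let $\xi\in\mathbb R^d$ be standard normal and put $\rho=\sqrt{8d\ln(24s)}$. Let $E$ be the event that $|a_i^\top\xi|\le\rho$ for all $i$. Its complement has probability at most $1/12$.

Put $\Xi=\mathbb E[1_E\,\xi\xi^\top]$. For every unit vector $\theta$, the Cauchy–Schwarz inequality gives
$$\theta^\top\Xi\theta\ge1-\sqrt3\,\sqrt{1/12}=\tfrac12.$$

The vector $b(\xi)=e+\rho^{-1}1_EA_0\xi$ lies in the range of $A$ and has entries in $[0,2]$, so it belongs to $A\mathcal K$. Write $b(\xi)=\sum_l\pi_l(\xi)y_l$, taking the nonnegative coefficient vector of least norm, which is measurable in $\xi$. Then $0\le\pi_l\le2s$.

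Put $w_l=\mathbb E\pi_l$ and discard the indices with $w_l=0$. By symmetry, $\sum_lw_ly_l=\mathbb Eb=e$. Thus (4) defines an admissible $\Gamma$ of rank at most $m+k$.

Let $\mu_l=\mathbb E[\pi_l\xi]/w_l$. Jensen's inequality for the density $\pi_l/w_l$ yields
$$\exp(\|\mu_l\|^2)\le\frac{\mathbb E[\pi_l\exp(\mu_l^\top\xi)]}{w_l}\le\frac{2s}{w_l}\exp(\|\mu_l\|^2/2).$$
By concavity of the logarithm,
$$\sum_lw_l\|\mu_l\|^2\le2\sum_lw_l\ln\frac{2s}{w_l}\le2s\ln(2f).$$

Computing $\mathbb E[b\,\xi^\top]$ in two ways gives $\rho^{-1}A_0\Xi=\sum_lw_ly_l\mu_l^\top$. Hence $A_0=ZH$, where $Z$ has columns $\sqrt{w_l}\,y_l$ and $H$ has rows $\rho\sqrt{w_l}\,\mu_l^\top\Xi^{-1}$. We have $ZZ^\top=\Gamma$ and $\|H\|_F^2\le8\rho^2s\ln(2f)$. The claim follows from $Z^\top(I+\lambda ZZ^\top)^{-1}Z\preceq\lambda^{-1}I$. □

Since $\Gamma$ depends on $A_0$, we need an opposite estimate that holds for all admissible matrices at once. We obtain it from Maurey's empirical method and the following case of a theorem of Batson, Spielman and Srivastava [10].

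**Lemma 3.3** *Let $S\in\mathbb R^{s\times s}$ be a finite nonnegative combination of matrices $\omega\omega^\top$. Then some nonnegative combination $S_1$ of at most $4s$ of these matrices satisfies $S\preceq S_1\preceq9S$.*

**Lemma 3.4** *Suppose that Assumption 2.1 holds. With high probability, every admissible $\Gamma$ and every integer $r\in[2,s]$ satisfy*
$$d\,\dim\ker\Gamma\le20\operatorname{tr}\big(A_0^\top(I+(r-1)\Gamma)^{-1}A_0\big)+52\,rs\ln s.$$

*Proof* Put $S=I+(r-1)\Gamma$, so that $I\preceq S\preceq rI$. Choose $l$ with probability $w_l/s$, and then draw $r$ independent indices with law $y_l$. Let $\omega$ be the sum of the corresponding coordinate vectors. Then $r\le\|\omega\|^2\le r^2$, and (4) gives
$$\mathbb E\,\omega\omega^\top=\frac rsI+\frac{r(r-1)}s\Gamma=\frac rsS.$$

Apply Lemma 3.3 to this representation of $S$. Since $S_1\preceq9rI$, each coefficient of $S_1$ is at most $9$. Round the coefficients up to multiples of $1/(4sr^2)$. The resulting matrix $S_2$ satisfies
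$$S\preceq S_2\preceq9S+I\preceq10S.\tag{5}$$
It belongs to a family $\mathcal S_r$ that depends only on $r$ and $s$. For $s\ge37$,
$$|\mathcal S_r|\le\big(s^r(36sr^2+1)\big)^{4s}\le s^{12rs}.$$

For each member of $\mathcal S_r$, let $\Pi$ be its spectral projector for the eigenvalues not exceeding $10$. Then $\|\Pi A_0\|_F^2$ is chi-squared with $\nu=d\operatorname{rank}\Pi$ degrees of freedom. Since $\mathbb E\exp(-\chi^2_\nu/2)=2^{-\nu/2}$, Markov's inequality gives
$$\mathbb P(\chi^2_\nu\le\nu/2-\tau)\le\exp(-\tau/2).$$
Take $\tau=26rs\ln s$. Outside an event of probability at most $\sum_{r\ge2}s^{-rs}$, we obtain
$$d\operatorname{rank}\Pi\le2\|\Pi A_0\|_F^2+52rs\ln s\tag{6}$$
for all $r$ and all members of $\mathcal S_r$.

Let $\Pi$ belong to the matrix $S_2$ in (5). As $S$ is the identity on $\ker\Gamma$, the min–max principle gives $\operatorname{rank}\Pi\ge\dim\ker\Gamma$. Moreover, $\Pi\preceq10S_2^{-1}\preceq10S^{-1}$. Substitution in (6) completes the proof. □

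These lemmas give a bound for every $s\ge2d$.

**Theorem 3.1** *Suppose that Assumption 2.1 holds. With high probability, every $(k,f)$-description of $\mathcal K^\circ$ satisfies*
$$s-m-k\le Cs\ln s\,\sqrt{\frac{\ln(2f)}d}.$$

*Proof* If $\ln s>\sqrt d$ or $\ln(2f)>d$, the right side exceeds $s$ for a suitable $C$. Assume that neither holds. By (2), with high probability all rows of $A_0$ have norm at most $2\sqrt d$.

Take $Y$ from Lemma 3.1 and $\Gamma$ from Lemma 3.2, and put $r=1+\lceil\sqrt{d\ln(2f)}\rceil\le s$. Lemma 3.4 gives
$$s-m-k\le\dim\ker\Gamma\le\frac{1280\,s\ln(24s)\ln(2f)}{r-1}+\frac{52\,rs\ln s}d.$$
Both terms have the required order. □

A sharper bound holds when $s$ is comparable to $d$. Its proof combines neighborliness, used for extension complexity in [5], with a parameter count in the spirit of [6]. Neighborliness makes the relevant columns of $Y$ sparse, so the count stays effective for large $f$. We need the Kashin–Garnaev–Gluskin theorem for Gaussian matrices; see [11, Chaps. 9–10].

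**Lemma 3.5** *There is an absolute constant $C_0\ge1$ with the following property. For $d<s$, with probability at least $1-2\exp(-cd)$, every $z$ in the kernel of a $d\times s$ standard Gaussian matrix satisfies*
$$\|z\|\le C_0\sqrt{\frac{1+\ln(s/d)}d}\,\|z\|_1.$$

**Theorem 3.2** *Suppose that Assumption 2.1 holds. With high probability, every $(k,f)$-description of $\mathcal K^\circ$ satisfies*
$$s-m-k\le C\Big(\frac sd\Big)^2\Big(1+\ln\frac sd\Big)\ln(2f).$$

*Proof* Put $\ell=\lfloor d/(9C_0^2(1+\ln(s/d)))\rfloor$. If $\ell=0$, the right side exceeds $s$ for a suitable $C$, so let $\ell\ge1$. We may assume that the conclusion of Lemma 3.5 holds for $A_0^\top$, and that any $m$ rows of $A$ are linearly independent.

Let $L$ be the range of $A$. For an index set $T$ of size $\ell$, put $L_T=\{b\in L\mid b_T=0\}$. We first show that $L_T$ is spanned by its nonnegative vectors.

Suppose that $A^\top z=0$ and $z\ge0$ outside $T$. Since $e^\top z=0$,
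$$\|z\|_1\le2\|z_T\|_1\le2\sqrt\ell\,\|z\|\le\tfrac23\|z\|_1,$$
so $z=0$. By Motzkin's theorem of the alternative, $L_T$ contains a vector that is positive outside $T$. This proves the spanning property.

Take $Y$ from Lemma 3.1 and put $r=(s/\ell)\ln(2f)$. Call a column *sparse* if it has at most $r$ nonzero entries. A uniformly random $\ell$-set misses the support of a given nonsparse column with probability less than $\exp(-r\ell/s)=1/(2f)$. Hence there are disjoint $\ell$-sets $T_1,T_2$, each meeting the support of every nonsparse column.

By (3), a nonnegative vector of $L_{T_i}$ is a nonnegative combination of columns of $Y$. The columns used vanish on $T_i$, so they are sparse. Also $L=L_{T_1}+L_{T_2}$, because the $2\ell\le m$ rows indexed by $T_1\cup T_2$ are independent. Therefore $L$ lies in the span of the sparse columns.

It follows that $A_0=Y_0H$, where $Y_0$ consists of $D\le\min\{s,m+k\}$ sparse columns and $H\in\mathbb R^{D\times d}$. For a fixed support pattern, this product is a polynomial mapping of at most $D(r+d)$ variables. A polynomial mapping of fewer than $sd$ variables has a null image in $\mathbb R^{s\times d}$, and there are only finitely many patterns with $D\le s$.

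Thus, outside one null set, $D(r+d)\ge sd$. Consequently
$$s-m-k\le s-D\le\frac{sr}d=\frac{s^2\ln(2f)}{d\ell},$$
which is the desired bound. □

We now turn to the construction. After eliminating $j$ variables, we keep only a random sample of the Fourier–Motzkin inequalities and show that the sample still describes $\mathcal K^\circ$. The use of sampled constraints is in the spirit of Clarkson [12]. We need three standard facts: symmetrization and contraction [13], the Vapnik–Chervonenkis inequality [14, Theorem 12.5], and the $\varepsilon$-net theorem [15].

**Lemma 3.6**

(a) *If $g_1,\dots,g_r$ are independent copies of a random vector $g$ with $\|g\|\le R$, then*
$$\mathbb E\sup_{\|\theta\|\le1}\Big|\frac1r\sum_i(g_i^\top\theta)^+-\mathbb E(g^\top\theta)^+\Big|\le\frac{4R}{\sqrt r}.$$

(b) *Take $n>j$ independent points with a common law in $\mathbb R^j$. The probability that the empirical and true measures of some slab differ by more than $\eta$ is at most $8(3n/(j+1))^{2(j+1)}\exp(-n\eta^2/32)$.*

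(c) *For a finitely supported probability measure on $\mathbb R^n$ and $\varepsilon\in(0,1)$, some set of at most $C(n/\varepsilon)\ln(2n/\varepsilon)$ points of its support meets every open halfspace of measure at least $\varepsilon$.*

**Lemma 3.7** *For $\delta\in(0,1]$ and $\kappa\ge1$ there is $\Lambda>0$ with the following property. Let $n\ge2$ and $j\ge\ln n$, and let $Q\in\mathbb R^{j\times n}$ have columns $g_i$ with $\|g_i\|\le8\sqrt j$. Let $\mathcal B$ be a set of probability vectors, each satisfying*
$$Qb=0,\qquad\|b\|^2\le\frac\kappa n,\qquad\sum_ib_i|g_i^\top\theta|\ge\delta\|\theta\|\quad\forall\theta\in\mathbb R^j.\tag{7}$$
*Then $\mathcal B$ lies in a cone generated by at most $\exp(\Lambda j)$ nonnegative vectors of $\ker Q$.*

*Proof* Put $R=8\sqrt j$, $r=\lceil(64R/\delta)^2\rceil$ and $\alpha=\delta/(128R)$. Fix $h\in\mathbb R^n$ and $b\in\mathcal B$ with $h^\top b<0$. Call a list of indices *infeasible* if the inequalities $g_i^\top\theta\le h_i$, for $i$ in the list, have no common solution.

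Let $\sigma,\sigma'$ be independent lists, each consisting of $r$ independent indices with law $b$. We claim that there is an index $a$ with
$$\mathbb P\big((\sigma,\sigma',a)\text{ is infeasible}\big)\ge\alpha.\tag{8}$$

Subtracting a vector $Q^\top\theta_0$ from $h$ changes neither the infeasible lists nor $h^\top b$. We may therefore assume that $\theta=0$ minimizes $\sum_ib_i|h_i-g_i^\top\theta|$. Put $\nu=\sum_ib_i|h_i|>0$.

Optimality gives numbers $\zeta_i\in[-1,1]$ with $\zeta_ih_i=|h_i|$ and $\sum_ib_i\zeta_ig_i=0$. With $\phi_i=1-\zeta_i\in[0,2]$, we have
$$\sum_ib_i\phi_ig_i=0,\qquad\phi_ih_i=-2h_i^-,\qquad2\sum_ib_ih_i^-=\nu-h^\top b>\nu.\tag{9}$$

By (7), $\sum_ib_i(g_i^\top\theta)^+\ge\delta\|\theta\|/2$. Since $4R/\sqrt r\le\delta/16$, Lemma 3.6(a) and Markov's inequality show that each of the events
$$\frac1r\sum_{i\in\sigma}(g_i^\top\theta)^+\ge\frac\delta4\|\theta\|\quad\forall\theta,\qquad\qquad\frac1r\sum_{i\in\sigma}|h_i|\le4\nu$$
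has probability at least $3/4$. So, with probability at least $1/2$, every solution of the inequalities in $\sigma$ satisfies $\|\theta\|\le\beta:=16\nu/\delta$.

If $h_a<-R\beta$ for some $a$, then no $\theta$ with $\|\theta\|\le\beta$ satisfies inequality $a$, and (8) follows. Otherwise $h_i^-\le R\beta$ for all $i$. In that case consider
$$\Delta=\frac2r\sum_{i\in\sigma'}h_i^--\beta\,\Big\|\frac1r\sum_{i\in\sigma'}\phi_ig_i\Big\|.$$
By (9), $\mathbb E\Delta\ge\nu-2\beta R/\sqrt r\ge\nu/2$. Since $\Delta\le2R\beta$, we get $\mathbb P(\Delta>0)\ge\nu/(4R\beta)=2\alpha$.

If some $\theta$ with $\|\theta\|\le\beta$ satisfies the inequalities in $\sigma'$, then multiplying them by $\phi_i$ and averaging gives $\Delta\le0$. By independence, $(\sigma,\sigma')$ is infeasible with probability at least $\alpha$. This proves (8).

Let $\mathcal I$ be the set of pairs $(\sigma,\sigma')$ for which $(\sigma,\sigma',a)$ is infeasible. The Cauchy–Schwarz inequality gives $\alpha\le|\mathcal I|^{1/2}\|b\|^{2r}$. Hence
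$$|\mathcal I|\ge\alpha^2(n/\kappa)^{2r}.\tag{10}$$

Next we define a random vector $y$ whose law depends on neither $h$ nor $b$. Draw a uniform list of $2r+1$ indices, and keep each position independently with probability $1/2$. If the kept indices form the support of an extreme ray of $\ker Q\cap\mathbb R^n_+$, let $y$ be the unit generator of that ray. The ray is determined by its support. Otherwise let $y=0$.

By Farkas' lemma, every infeasible list contains the support of an extreme ray whose generator has negative inner product with $h$. Thus (10) gives
$$\mathbb P(h^\top y<0)\ge\varepsilon:=\alpha^2\kappa^{-2r}n^{-1}2^{-2r-1}.$$

Apply Lemma 3.6(c) to the law of $y$. Since $r=O(j/\delta^2)$ and $n\le\exp(j)$, the resulting set $\mathcal Y$ has at most $\exp(\Lambda j)$ elements, with $\Lambda$ depending only on $\delta$ and $\kappa$.

If some $b\in\mathcal B$ were outside the cone generated by $\mathcal Y$, there would be an $h$ with $h^\top b<0$ and $h^\top y\ge0$ for all $y\in\mathcal Y$. This contradicts the choice of $\mathcal Y$. □

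**Theorem 3.3** *Suppose that Assumption 2.1 holds. With high probability,*
$$J(f)\ge c\,\frac sd\,\min\{\ln f,d\},\qquad\forall f\ge s^C.$$

*Proof* First consider a block of $n=2d$ rows of $A$, and let $L\subseteq\mathbb R^n$ be its range. By rotational invariance, $L^\perp$ is a uniformly distributed $(d-1)$-dimensional subspace of $e^\perp$. We may therefore realize $L$ as $\ker(Q_0P)$, where $Q_0$ is a $(d-1)\times n$ standard Gaussian matrix and $P=I-ee^\top/n$.

Let $\mathcal B$ be the set of probability vectors in $L$. For $b\in\mathcal B$ we have $Pb\in\ker Q_0$ and $\|Pb\|_1\le2$. By Lemma 3.5, with high probability,
$$\|b\|^2=\|Pb\|^2+\frac1n\le\frac\kappa n,\qquad\forall b\in\mathcal B,$$
where $\kappa\ge1$ is an absolute constant.

For $j\le d-1$, let $Q$ consist of the first $j$ rows of $Q_0P$. Almost surely it has rank $j$. Its columns are $g_i=\xi_i-\bar\xi$, where $\xi_1,\dots,\xi_n\in\mathbb R^j$ are independent standard normal vectors with average $\bar\xi$. By (2), $\mathbb P(\|\xi_i\|>4\sqrt j)\le\exp(-9j/2)$. Hence, with high probability, $\|g_i\|\le8\sqrt j$ for all $i$ and all $j\ge\ln n$.

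Put $\eta=1/(8\kappa)$. A slab of width $2\eta$ has Gaussian measure at most $\eta$. Apply Lemma 3.6(b) in dimension $j_0=\lfloor c_1d\rfloor$, where $c_1>0$ is a sufficiently small absolute constant. With high probability, every such slab contains at most $n/(4\kappa)$ of the points $\xi_i$. Padding normal vectors with zeros gives the same conclusion for all $j\le j_0$.

By the Cauchy–Schwarz inequality, any $n/(4\kappa)$ or fewer indices carry at most half the mass of a vector $b\in\mathcal B$. Thus $\sum_ib_i|g_i^\top\theta|\ge\eta/2$ for every unit vector $\theta$, and (7) holds with $\delta=\eta/2$.

Lemma 3.7 now shows that, with high probability, the block is *good* in the following sense. For every integer $j\in[\ln(2d),j_0]$, the cone $L\cap\mathbb R^n_+$ lies in a cone generated by at most $\exp(\Lambda j)$ nonnegative vectors that span a space of dimension at most $n-j$. Here $\Lambda$ is absolute.

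Now take $\lfloor s/(2d)\rfloor$ disjoint blocks of rows of $A$. By Markov's inequality, with high probability at least half of them are good, and hence at least $s/(8d)$.

Form $Y$ from the generators for the good blocks, padded with zeros, together with the coordinate vectors for all other rows. The restriction of a vector of $A\mathcal K$ to a block is nonnegative and lies in the range of that block. Hence $A\mathcal K$ lies in the cone generated by the columns of $Y$. There are at most $s\exp(\Lambda j)$ columns, and $\operatorname{rank}Y\le s-js/(8d)$.

Finally, take $j=\min\{j_0,\lfloor\ln f/(2\Lambda)\rfloor\}$. If $f\ge s^C$ with $C$ large, then $j\ge\ln(2d)$ and $s\exp(\Lambda j)\le f$. Lemma 3.1 gives $J(f)\ge js/(8d)$. □

We can now state the answer to the question of Sect. 1.

**Theorem 3.4** *Suppose that Assumption 2.1 holds.*

(i) *Fix $\tau\ge2$ and let $s\le\tau d$. With high probability,*
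$$c\min\{\ln f,d\}\le J(f)\le C_\tau\min\{\ln f,d\},\qquad\forall f\ge s^C,$$
*where $C_\tau$ depends only on $\tau$.*

(ii) *Fix $\gamma>1$ and $\varepsilon\in(0,1)$, and let $s=\lceil d^\gamma\rceil$. With high probability, every $(k,f)$-description with $f\le\exp(d^{1-\varepsilon})$ has $k\ge(1-o(1))s$, whereas some $(k,f)$-description with $f\le\exp(d)$ has $k\le(1-c)s$.*

*Proof* Part (i) follows from Theorems 3.2 and 3.3 and the bound $J(f)\le s\le\tau d$. In part (ii), Theorem 3.1 gives
$$s-k\le m+Csd^{-\varepsilon/2}\ln s=o(s).$$
The last assertion is Theorem 3.3 with $f=\lfloor\exp(d)\rfloor$. □

Two examples relate these results to [2], where $A^\top$ is assumed to have full column rank and $B$ is arbitrary.

*Example 3.1* Let $A=M=N=I_5$, $B=(1,1,1,-1,-1)$, $p=0$ and $q=B^\top$. The formulas in [2] give $U=I_5$ and $V=0$. The point $x=0$ solves the GLCP, with $\lambda_1=0$ and $\lambda_2=1$, but $UG(0)=B^\top$ has negative entries. So [2, Lemma 3.2] fails here. The reason is that the least-norm choice of $\lambda_2$ need not keep $\lambda_1$ nonnegative.

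No other choice of $U$ with five rows repairs this. The cone $\mathcal K$ is pointed and has six extreme rays, so $\mathcal K^\circ$ has six facets.

*Example 3.2* Let $\mathcal K$ satisfy Assumption 2.1. Choose $B'$ whose kernel is the range of $A$, and put
$$\mathcal K'=\{b\in\mathbb R^s\mid b\ge0,\ B'b=0\}=A\mathcal K.$$
The inequality matrix of $\mathcal K'$ is the identity, so the rank condition of [2] holds. Moreover,
$$h\in(\mathcal K')^\circ\iff A^\top h\in\mathcal K^\circ,\qquad u\in\mathcal K^\circ\iff A(A^\top A)^{-1}u\in(\mathcal K')^\circ.$$
The two dual cones therefore have descriptions for the same pairs $(k,f)$. Thus the rank condition does not weaken any of the bounds on $k$ above.

We end this section with two consequences of the lower bounds.

First, they apply to reformulations by complementary pairs, such as the one behind the residual in [2]. Let $\alpha,\beta,\psi$ be linear mappings of $(v,u,z)$, where $z\in\mathbb R^k$ and $\alpha,\beta$ take values in $\mathbb R^f$. Suppose that
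$$v\in\mathcal K,\ u\in\mathcal K^\circ,\ v^\top u=0\iff\min\{\alpha,\beta\}=0,\ \psi=0\text{ for some }z.$$
Suppose also that $\alpha^\top\beta\ge v^\top u$ whenever $\psi=0$. This condition preserves monotonicity of the problem, and [2, (9)] is its equality case.

On the subspace where $v=0$ and $\psi=0$, the quadratic form $\alpha^\top\beta$ is positive semidefinite, so its zeros form a subspace. Setting $v=0$ therefore gives a $(k,2f)$-description of $\mathcal K^\circ$. Under Assumption 2.1, Theorems 3.1 and 3.2 apply with $2f$ in place of $f$.

Second, suppose that the Gaussian polytope $\operatorname{conv}\{a_1,\dots,a_s\}$ is a projection of a polytope with $f\le s$ facets. Homogenization and Lemma 3.1 give a matrix $Y$ with $f+1$ columns, and hence a $(k,f+1)$-description with $m+k=\operatorname{rank}Y\le f+1$. By Theorem 3.1, if $s\ge2d$ and $\ln^3s=o(d)$, this polytope has extension complexity $(1-o(1))s$ with high probability. For comparison, [7] constructs polytopes with at most $s$ vertices, dimension $s^{o(1)}$ and extension complexity $s^{1-o(1)}$.

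## 4 Conclusions and Discussions

For the cone over $s$ Gaussian points with $2d\le s=O(d)$, we determined the order of the number of removable multipliers for every $f$ above a fixed power of $s$. For $s=\lceil d^\gamma\rceil$ with $\gamma>1$, we showed that almost all multipliers must stay unless the number of inequalities is nearly exponential in $d$. Both statements hold with high probability.

Three points remain open. When $s/d$ is unbounded, our upper and lower bounds on $J(f)$ do not match in general. The construction in Theorem 3.3 uses the randomness of the cone, and we do not know whether its bound holds for every cone with $s\ge2m$. Finally, the lower bounds do not cover nonlinear formulas for the multipliers, or complementarity reformulations that destroy monotonicity.
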